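# How little smoothing can the smoothed $\ell^0$ norm afford? Sharp thresholds in noise for Gaussian dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed $\ell^0$ (SL0) method estimates a sparse source by maximizing a smooth function $F_\sigma$ over the solutions of an underdetermined linear system. Its original noise guarantee takes $\sigma$ proportional to the noise level $\epsilon$. We determine how much smaller $\sigma$ may be. The results concern the global maximizer, for large Gaussian dictionaries of fixed aspect ratio and Bernoulli–Gaussian sources. Let $\sigma=\epsilon^p$ with $p\ge1$, and let $\epsilon\to0$ after the dimension tends to infinity. There is an explicit entropy ratio $\theta\in(0,1)$ such that, under Gaussian noise, the error is $\epsilon^{1+o(1)}$ for $p<1/(1-\theta)$. Under worst-case noise it is $\epsilon^{2-p+o(1)}$ for $p<1+\theta$. Above either threshold, the corresponding error tends to infinity as the noise vanishes. In the same model, every bounded, monotone, Lipschitz penalty breaks down for some arbitrarily small $\sigma$. To avoid this, the penalty must grow like a power of the logarithm, and we find the critical power to first order in the low-noise limit.

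**Index Terms:** Sparse decomposition, smoothed $\ell^0$ norm, compressed sensing, noise sensitivity, phase transition, overcomplete representation.

## I. Introduction

Sparse solutions of an underdetermined system $As=x$, with $A\in\mathbb R^{n\times m}$ and $m>n$, are sought in source separation, atomic decomposition and compressed sensing. In these applications $x=As^0+\nu$, where $s^0$ has $k$ nonzero entries and $\nu$ is noise. The $\ell^0$ norm is then useless on the exact solution set, because generic noise forces every solution to have at least $n$ nonzero entries.

The remedy of Mohimani, Babaie-Zadeh and Jutten [1] keeps the exact constraint and smooths the objective. One maximizes

$$F_\sigma(s)=\sum_{i=1}^m f(s_i/\sigma)\quad\text{subject to}\quad As=x, \tag{1}$$

where, for example, $f(t)=e^{-t^2/2}$. Their analysis assumes the Unique Representation Property (URP), which says that any $n$ columns of $A$ are independent. Without noise, and for $k\le n/2$, the global maximizer tends to $s^0$ as $\sigma\to0$ [1, Theorem 1]. With noise of size $\epsilon$, and for $k<n/2$, one particular $\sigma$ proportional to $\epsilon$ gives an error $O(\epsilon)$ [1, Theorem 3].

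The noise level is rarely known, so one would like the second theorem to hold for all smaller $\sigma$ as well. The simulations in [1, Experiment 2] encourage this hope, since the iterative algorithm loses little when the final $\sigma$ is too small. In this paper we ask how far the theorem can be extended in that direction.

Later work established convergence of a version of the algorithm under restricted isometry conditions [2]. Stability of $\ell^0$ minimization [3] and of general nonconvex penalties [4] is known when the constraint is relaxed by a known noise bound. For Gaussian matrices, the quotient property makes equality-constrained $\ell^1$ minimization stable without such a bound [5], [6], and this approach extends to $\ell^q$ with $0<q<1$ [7]. On the negative side, sparse interpolators of noisy data have large risk in certain overparameterized models [8]. To our knowledge, the admissible range of $\sigma$ in (1) has not been determined, nor has the slowest growth that an equality-constrained penalty can afford.

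We answer both questions for Gaussian $A$ and Bernoulli–Gaussian $s^0$, with $n/m\to\delta$, $k/m\to\kappa$ and $0<\kappa<\delta<1$. Let $h$ be the binary entropy in nats, and put

$$H_0=h(\delta),\qquad H_1=(1-\kappa)\,h\!\Big(\frac{\delta-\kappa}{1-\kappa}\Big),\qquad \theta=\frac{H_1}{H_0}\in(0,1). \tag{2}$$

Take $\sigma=\epsilon^p$ with $p\ge1$, and let first $m\to\infty$ and then $\epsilon\to0$. For a class of functions $f$ containing the Gaussian one, the normalized error of the global maximizer is as follows.

| Noise | Critical $p$ | Error below it | Error above it |
|---|---|---|---|
| Gaussian (Theorem 1) | $1/(1-\theta)$ | $\epsilon^{1+o(1)}$ | $\to\infty$ |
| Worst case (Theorem 2) | $1+\theta$ | $\epsilon^{2-p+o(1)}$ | $\to\infty$ |

If the source is adversarial too, and $2\le k\le n/2$, then $\sigma$ cannot be $o(\epsilon)$ for any fixed URP matrix (Theorem 3). Finally, in the Gaussian model, a monotone Lipschitz penalty that tolerates all small $\sigma$ must grow like a power $(\ln t)^\beta$. As $\epsilon\to0$, the critical power is asymptotic to $(H_0-H_1)/\big((\delta-\kappa)\ln(1/\epsilon)\big)$ (Theorem 4).

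The main tool is a covering result. For small $\xi$, a Gaussian dictionary approximates *every* signal to relative accuracy $\xi$ with about $n-mH_0/\ln(1/\xi)$ atoms. Volume lower bounds for this problem are in [9], [10]. The worst-case upper bound in [10] uses block-diagonal dictionaries and at most $n/3$ atoms. Typical signals were studied by the replica method in [11], and the related extreme singular value of square Gaussian submatrices was found in [12]. Our proof combines a second moment with concentration, an idea due to Frieze [13]. To treat all signals at once, we sharpen the concentration by using many nearly orthogonal solutions, as Subag did for spin glasses [14].

Section II gives the model and the idea behind the thresholds. Section III determines how sparse the solutions of a Gaussian system can be. The theorems are proved in Section IV, and Section V evaluates the thresholds.

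## II. Basic Principles

### A. The model

The entries of $A$ are independent $\mathcal N(0,1/n)$, and $n/m\to\delta$. Each entry of $s^0$ is independently $\mathcal N(0,1)$ with probability $\kappa$, and zero otherwise. The support of $s^0$ is $S$, and $k=|S|$. *Gaussian noise* means $\nu\sim\mathcal N(0,\epsilon^2\,\mathrm{Id})$, with $A,s^0,\nu$ independent. The error of an estimate is

$$\mathcal E(s)=\|s-s^0\|/\sqrt n .$$

An event holds *with high probability* (w.h.p.) if its probability tends to one as $m\to\infty$ with all other parameters, including $\epsilon$ and $\sigma$, fixed. Constants $C,c>0$ may change from line to line and never depend on $m$, $\epsilon$ or $\sigma$. We write $\ell=\ln(1/\epsilon)$, $L=\ln(1/\sigma)$ and $\ln_+=\max(\ln,0)$.

Except in Section IV-C, we assume that $f$ is even, continuous, nonnegative and nonincreasing on $[0,\infty)$, with

$$f(0)=1,\qquad 1-f(t)\le C|t|,\qquad \lim_{t\to\infty}f(t)\ln t=0. \tag{3}$$

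This includes $e^{-t^2/2}$, $1/(1+t^2)$, $(1-|t|)_+$ and $(1-t^2)_+$. Maximizing $F_\sigma$ is the same as maximizing the *surplus*

$$Y(s)=F_\sigma(s)-(m-n)=n-\sum_i\big(1-f(s_i/\sigma)\big).$$

Under the URP, which holds almost surely, a maximizer exists. Indeed, a solution with $n$ nonzero entries has $Y\ge0$, while $n+1$ entries diverge along any sequence of solutions tending to infinity [1, Corollary 1].

### B. The main idea

There are about $e^{mH_0}$ supports of size close to $n$, and about $e^{mH_1}$ of them contain $S$. A given support of size $n-r$ fits a target to relative accuracy $\xi$ with probability roughly $\xi^r$. Among $e^{mH}$ supports, the best one should therefore save $r\approx mH/\ln(1/\xi)$ atoms.

A support containing $S$ only has to fit the noise, so it needs $\xi=\sigma/\epsilon$. An unrelated support has to fit all of $x$, so it needs $\xi=\sigma$. The two surpluses should be

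$$\frac{mH_1}{(p-1)\ell}\qquad\text{and}\qquad\frac{mH_0}{p\,\ell},$$

and they cross at $p=1/(1-\theta)$. An adversary can use the noise to complete a fit of accuracy $\epsilon$. This raises the second surplus to $mH_0/\ell$ and moves the crossing to $p=1+\theta$. Sections III and IV make this heuristic rigorous.

### C. Standard facts

**(F1)** The singular values of an $N\times j$ standard Gaussian matrix, $N\ge j$, lie within $\sqrt j+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [15]. Hence the spectral norms of $A$, $A^+$ and $A_S^+$ are bounded w.h.p.

**(F2)** If $G$ is $n\times(n-r+1)$ with independent $\mathcal N(0,1/n)$ entries and $1\le r<n$, then $\mathbb P\{\sigma_{\min}(G)\le t\}\le(ent/r)^r$ [16, Proposition A.3].

**(F3)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ or more with probability at most $2e^{-t^2/2}$.

**(F4)** W.h.p. every $y\in\mathbb R^n$ equals $Au$ for some $u$ with $\|u\|_\infty\le C\|y\|/\sqrt m$. This is the dual form of Kashin's theorem [17].

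**(F5)** If $g$ is standard Gaussian in $\mathbb R^N$ and $z$ is a unit vector, then $\mathbb P\{|\langle g,z\rangle|\ge t\|g\|\}\le(1-t^2)_+^{(N-1)/2}$. The squared projection of $z$ on a uniform $j$-dimensional subspace is at least $2j/N$ with probability at most $e^{-cj}$ [18].

W.h.p. $k/m=\kappa+o(1)$ and $\|s^0\|\le\sqrt m$. Also, for each fixed $a>0$, at most $am$ active entries are smaller than $a$ in magnitude. A set $B$ with $\|s^0_{B^c}\|\le\lambda\sqrt n$ then misses at most $(a+\lambda^2/a^2)m$ active indices. Since $\binom ki\binom{m-k}{n-k+i}$ sets of size $n$ miss exactly $i$ of them, the following hold w.h.p. for each $\eta>0$.

**(S1)** For some $\lambda_\eta>0$, at most $e^{m(H_1+\eta)}$ sets $B$ of size $n$ satisfy $\|s^0_{B^c}\|\le\lambda_\eta\sqrt n$.

**(S2)** For some $a,\lambda\in(0,1)$, every $s$ with $\mathcal E(s)\le\lambda$ has at least $k-\eta m$ entries of magnitude at least $a$.

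We condition on such a source throughout.

## III. Almost Sparse Solutions of Gaussian Systems

### A. How many atoms can always be saved

**Lemma 1.** *For $0<\eta<H_0$ there are $\xi_0,R_0>0$ such that, for each fixed $0<\xi\le\xi_0$, w.h.p. every $y\in\mathbb R^n$ can be written as $y=A(v+w)$ with*

$$\|v\|_0\le n-\frac{m(H_0-\eta)}{\ln(1/\xi)},\qquad \|v\|\le R_0\|y\|,\qquad \|w\|\le\xi\|y\|. \tag{4}$$

*Proof.* Here $C$ and $c$ depend only on $\delta$. We choose small constants in the order $\gamma,a,\zeta$, the first two depending only on $\delta$ and $\eta$. Put

$$\alpha=\delta-\frac{H_0-\eta/2}{\ln(1/\zeta)}\ge\frac\delta2 .$$

*Step 1: sparse vectors with a prescribed mean.* Fix $u\in[-a,a]^m$. All estimates below are uniform in $u$. Let $I$ contain each index independently with probability $\alpha$. Let $g$ be standard Gaussian on $I$ and zero elsewhere. Set

$$v=g+u_I/\alpha,\qquad z=v-u=g+b,\qquad b_i=(\mathbf 1_{i\in I}/\alpha-1)u_i .$$

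Call the sample *regular* if $|I|$ and $\|g\|^2$ are within $m^{2/3}$ of $\alpha m$, and at most $\gamma^{1/3}m$ indices $i\in I$ have $|g_i|<\gamma^{1/3}$. A sample is regular w.h.p., and then $\|b\|\le Ca\|g\|$. Let $\pi$ be the law of $\hat z=z/\|z\|$ given regularity.

Let $q=|\langle\hat z,\hat z'\rangle|$ for two independent samples from $\pi$. We claim that, for each fixed $t\in[0,1)$,

$$\mathbb P\{q\ge t\}\le e^{o(m)}\Big[(1-t^2)^{(1+\gamma/2)\delta m/2}+e^{-m(H_0-\eta/4)}(1-t^2)^{\alpha m/2}\Big]. \tag{5}$$

Fix the second sample $(I',g')$, and distinguish two cases.

Suppose first that $\|\hat z'_I\|\le1-\gamma$. For small $a$, the event $q\ge t$ implies

$$|\langle b,\hat z'\rangle|\ge\gamma t\|g\|/4\qquad\text{or}\qquad|\langle g,\hat z'\rangle|\ge(1-\gamma/2)\,t\|g\|.$$

The first alternative is impossible for $t\ge1/2$. For $t<1/2$, Hoeffding's inequality bounds its probability by $2e^{-c\gamma^2t^2m/a^2}\le2(1-t^2)^m$. Given $I$, (F5) bounds the probability of the second by

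$$\big(1-(1+\gamma)t^2\big)_+^{(|I|-1)/2}\le(1-t^2)^{(1+\gamma)(|I|-1)/2}.$$

For small $\zeta$ we have $(1+\gamma)\alpha>(1+\gamma/2)\delta$. This gives the first term of (5).

Suppose next that $\|\hat z'_I\|>1-\gamma$. Then $\|g'_{I^c}\|^2\le C\gamma m$, and regularity gives $|I\triangle I'|\le C\gamma^{1/3}m$. Each such $I$ has probability $e^{-mh(\alpha)+o(m)}$. For small $\gamma$ and $\zeta$, their total probability is at most $e^{-m(H_0-\eta/8)}$.

Given such an $I$, the event $q\ge t$ confines $g$ to a tube of radius $(1+Ca)\sqrt{\alpha m(1-t^2)}$ around a fixed segment of length $O(\sqrt m)$ in $\mathbb R^I$. The volume of the tube is at most

$$e^{o(m)}\big[2\pi e(1+Ca)^2(1-t^2)\big]^{\alpha m/2}.$$

The density at a regular $g$ is $e^{o(m)}(2\pi e)^{-\alpha m/2}$. Taking $Ca\le\eta/8$ gives the second term of (5).

*Step 2: many nearly orthogonal solutions.* Put

$$\psi(\hat z)=\exp\big(-n\|A\hat z\|^2/2\zeta^2\big),\qquad Z=\int\psi\,d\pi .$$

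Gaussian integration over $A$ gives $\mathbb EZ=(1+\zeta^{-2})^{-n/2}$ and

$$\mathbb E\,\psi(\hat z)\psi(\hat z')=(\mathbb EZ)^2\,W(q)^{-n/2},\qquad W(q)=1-\frac{q^2}{(1+\zeta^2)^2}\ge\max(1-q^2,\zeta^2).$$

Since $\zeta^{-(\delta-\alpha)}=e^{H_0-\eta/2}$, inequality (5) yields

$$\mathbb P\{q\ge t\}\,W(t)^{-n/2}\le e^{o(m)}\big[(1-t^2)^{\gamma\delta m/4}+e^{-m\eta/4}\big].$$

The function $\ln W$ is uniformly continuous on $[0,1]$. Summing over arbitrarily fine finite partitions of this interval shows that $\mathbb EZ^2\le e^{o(m)}(\mathbb EZ)^2$. It also shows that, for each fixed integer $T$, the pairs with $q\ge1/T$ contribute an exponentially small multiple of $(\mathbb EZ)^2$.

By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-o(m)}$ we have $Z\ge\mathbb EZ/2$, and those pairs carry an $o(1)$ fraction of $Z^2$. On this event, draw $T$ independent samples from the measure $\psi\,d\pi/Z$. This measure gives mass at most $2/m$ to the set where $\psi<\mathbb EZ/m$. Hence there are regular $\hat z_1,\dots,\hat z_T$ with

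$$|\langle\hat z_i,\hat z_j\rangle|\le1/T\quad(i\ne j),\qquad\|A\hat z_j\|\le\zeta_1:=2\zeta\sqrt{\ln(1/\zeta)}. \tag{6}$$

*Step 3: all signals at once.* Let $\mathcal G$ be the set of matrices for which such vectors exist. Since $\mathbb P(\mathcal G)\ge e^{-o(m)}$, (F3) shows that the Frobenius distance from $A$ to $\mathcal G$ has mean $o(1)$. By (F3) again, this distance is below $\zeta\sqrt T$ with probability at least $1-2e^{-n\zeta^2T/4}$.

In that case write $A=A'+\Delta$ with $A'\in\mathcal G$ and $\|\Delta\|_F\le\zeta\sqrt T$. The vectors (6) belonging to $A'$ have a Gram matrix of norm at most 2, so $\sum_j\|\Delta\hat z_j\|^2\le2\zeta^2T$. One of them therefore satisfies $\|A\hat z_j\|\le2\zeta_1$.

Choose $T$ large enough for a union bound over the at most $(3/\zeta)^m$ points of $\zeta\mathbb Z^m\cap[-a,a]^m$. Then w.h.p. every $u\in[-a,a]^m$ admits a $v$ with

$$\|v\|_0\le\alpha m+m^{2/3},\qquad\|v\|\le C\sqrt m,\qquad\|A(v-u)\|\le C\zeta_1\sqrt m .$$

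By scaling, assume $\|y\|=ca\sqrt m$, so that $y=Au$ for such a $u$ by (F4). Put $w=A^+(y-Av)$, which gives $\|w\|\le C\zeta_1\|y\|/a$. The choices $\zeta=\xi/\ln(1/\xi)$ and $R_0=C/a$ prove (4) for small $\xi$. ∎

**Corollary 1.** *Lemma 1 remains true with $H_0$ replaced by $H_1$ and $\|v\|_0$ replaced by $|\operatorname{supp}v\cup S|$. In both versions, $v$ and $w$ may be required to vanish at one prescribed index outside $S$.*

*Proof.* Project onto $(\operatorname{span}A_S)^\perp$. The remaining columns form an $(n-k)\times(m-k)$ Gaussian matrix, to which Lemma 1 applies after a constant rescaling. Complete $v$ on $S$ by means of $A_S^+$, which is bounded by (F1). Deleting one column does not change the limiting aspect ratio. ∎

**Remark 1.** For no dictionary can the constant $H_0$ in (4) be increased. This is the volume argument of [9], [10]: each of the $\binom m{n-r}$ subspaces is within $\xi$ of at most a fraction $\xi^re^{O(r\ln(en/r))}$ of the unit sphere.

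### B. How many atoms can at most be saved

We first show that an almost null vector of a Gaussian matrix rarely has a prescribed large coordinate.

**Lemma 2.** *For $\alpha\in(0,1)$ there are $C,c,t_0>0$ with the following property. If $G$ is as in (F2), $r\le n/2$, $t\le t_0$ and $n$ is large, then*

$$\mathbb P\{\exists z:\ \|z\|=1,\ \|Gz\|\le t,\ |z_{n-r+1}|\ge\alpha\}\le(Cnt/r)^re^{-cn}.$$

*Proof.* Let $j=\lfloor\alpha^2n/16\rfloor$, and let $V$ be spanned by the right singular vectors of the $j$ smallest singular values. The subspace $V$ is uniform and independent of the singular values.

If the next singular value exceeds $2t/\alpha$, then $z$ is within $\alpha/2$ of $V$. The last coordinate vector then has a projection of length at least $\alpha/2$ on $V$. By (F2), (F5) and independence, this case has probability at most $(ent/r)^re^{-cn}$.

Otherwise, $G$ has norm at most $2t/\alpha$ on a subspace of dimension $j+1$. That subspace contains a unit vector vanishing on the last $j$ coordinates. By (F2), this case has probability at most

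$$\Big(\frac{2ent}{\alpha(r+j)}\Big)^{r+j}\le\Big(\frac{2ent}{\alpha r}\Big)^re^{-j},$$

provided $t_0$ is small. ∎

Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the sorted magnitudes of the entries of $s$. For Gaussian noise of level $\epsilon\ge0$, put $d(s)=(\epsilon^2+\mathcal E(s)^2)^{1/2}$.

**Lemma 3.** *For each $R\ge1$ there is $c_R>0$, and for each small $\eta>0$ there are then $\lambda_0\in(0,1)$ and $K>1$, such that the following holds. Fix $\lambda,\omega>0$ and a Gaussian noise level $\epsilon\in[0,1]$. W.h.p., every $s$ with $\|As-x\|\le\omega\sqrt n$ and $d(s)\ge\lambda$ satisfies*

$$\sum_{i=1}^n\ln_+\frac{\lambda/K}{\max(s_{(i)},\omega)}\le mH,\qquad H=\begin{cases}H_0+\eta&\text{always},\\ H_1+\eta&\text{if }d(s)\le\lambda_0,\\ H_0-c_R&\text{if }d(s)\le R+1.\end{cases} \tag{7}$$

*Proof.* Choose $\gamma>0$ small, and then $K\ge e^{2/\gamma}$ large. The constants $C$ below depend on neither. Put $t=\lambda/K$ and $\mu_i=\max(|s_i|,\omega)$. Each value of $H$ lies in $(\gamma,1)$. We attach a discrete pattern to any $s$ violating (7), and take a union bound over patterns.

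Let $B$ index the $n$ largest entries of $s$, and let

$$r=\min\big(\lfloor\gamma m\rfloor,\ \#\{i\in B:\mu_i<t\}\big)\ge1 .$$

Let $J$ index the $r$ smallest entries in $B$, and put $I=B\setminus J$. If $r=\lfloor\gamma m\rfloor$, set $j_i=0$ for $i\in J$. Otherwise, the failure of (7) lets us choose integers $0\le j_i\le\ln(t/\mu_i)$, $i\in J$, with sum $\lceil mH\rceil-r$. In both cases

$$\sum_Jj_i\le m,\qquad K^{-r}e^{-\sum_Jj_i}\le e^{-mH}. \tag{8}$$

Put $\tau=te^{-\max j_i}$. Then $\omega\le\tau$, and all entries outside $B$ have magnitude at most $\tau$.

Define $\tilde s$ by keeping $s$ on $I$, rounding it toward zero to $\tau\mathbb Z$ on $J$, and setting it to zero elsewhere. Since $\|\tilde s-s\|\le\tau\sqrt m$ and $\|A\|\le C$, we have

$$\|A\tilde s-x\|\le C\tau\sqrt n,\qquad d(s)/2\le d(\tilde s)\le2d(s).$$

The pattern is $(B,J,(j_i),\tilde s_J)$. Given its first three components, the fourth takes at most $\prod_J(3te^{-j_i}/\tau)$ values.

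Fix a pattern. It determines $u=(\tilde s-s^0)_{I^c}$ and $d'=(\epsilon^2+\|u\|^2/n)^{1/2}$. Write $A_{I^c}u-\nu=d'\sqrt n\,y$, where $y\sim\mathcal N(0,\mathrm{Id}/n)$ is independent of $A_I$. If $d'=0$, use a fresh Gaussian vector $y$. For

$$G=[A_I,\ y],\qquad z=\big((s-s^0)_I,\ d'\sqrt n\big),$$

we have $Gz=A\tilde s-x$ and $\|z\|=d(\tilde s)\sqrt n$. Hence $\sigma_{\min}(G)\le C\tau/\lambda$.

By (F2) and (8), the probability of this event, summed over $\tilde s_J$, is at most

$$\Big(\frac{Cn\tau}{r\lambda}\Big)^r\prod_J\frac{3te^{-j_i}}\tau\le\Big(\frac{Cn}r\Big)^re^{-mH}.$$

There are at most $\binom nr\binom{m+r}r$ choices of $J$ and $(j_i)$. Thus each $B$ contributes at most $\exp\big(-mH+Cm\gamma\ln(1/\gamma)\big)$.

There are $e^{mH_0+o(m)}$ sets $B$, which proves the first case.

In the second case, $\|s^0_{B^c}\|\le d'\sqrt n\le2\lambda_0\sqrt n$. Take $2\lambda_0\le\lambda_{\eta/2}$ and use (S1).

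For the third case, put $D=H_0-H_1$. By (S1), patterns with $d'\le\lambda_{D/4}$ involve at most $e^{m(H_0-3D/4)}$ sets $B$. For all other patterns, the last coordinate of $z/\|z\|$ is at least $\lambda_{D/4}/(2R+2)$. Since $C\tau/\lambda\le C/K$ is small, Lemma 2 can replace (F2). It gives an extra factor $e^{-cn}$, with $c$ depending only on $R,\delta,\kappa$. So $c_R=\min(D/2,c\delta/2)$ works. ∎

The constant $\lambda_0$ may be decreased whenever convenient.

**Corollary 2.** *In Lemma 3, suppose that $\sigma\le\omega$ and that $\lambda/\omega$ exceeds a constant depending on $\eta$, $K$ and $f$. Then the same vectors satisfy*

$$Y(s)\le\frac{m(H+\eta)}{\ln(\lambda/\omega)}. \tag{9}$$

*Proof.* We have $Y(s)\le\sum_{i\le n}f(s_{(i)}/\sigma)$. Put $X=\lambda/(K\omega)$. By (3), the terms with $s_{(i)}\ge X^{\eta/4}\omega$ contribute at most $mf(X^{\eta/4})=m\cdot o(1/\ln X)$. By (7), there are at most $mH/\big((1-\eta/4)\ln X\big)$ other terms. ∎

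## IV. Theoretical Analysis of the Maximizer

In the proofs of Theorems 1 and 2, we first choose $\eta$ small in terms of the data of the theorem, and then take $\epsilon$ small. We may assume that the accuracy parameter $\gamma$ is small.

### A. Gaussian noise

**Theorem 1.** *Assume the model of Section II-A with Gaussian noise. Given $p\ge1$, $\gamma>0$ and $R\ge1$, there is $\epsilon_0>0$ such that, for all fixed $0<\epsilon<\epsilon_0$ and $\sigma>0$, the following hold w.h.p.*

1. *If $p<1/(1-\theta)$ and $\epsilon^p\le\sigma\le\epsilon$, every global maximizer of (1) has $\mathcal E\le\epsilon^{1-\gamma}$.*
2. *If $p>1/(1-\theta)$ and $\sigma\le\epsilon^p$, every global maximizer has $\mathcal E>R$.*
3. *For any $p$, if $\epsilon^p\le\sigma\le\epsilon$, some local maximizer has $\mathcal E\le\epsilon^{1-\gamma}$.*

*Proof.* For parts 1 and 3, write $\sigma=\epsilon^q$ with $q\in[1,p]$. W.h.p. $\|\nu\|\le2\epsilon\sqrt n$. Apply Corollary 1 to $y=\nu$ with $\xi=\epsilon^{q-1+\eta}$. Then $s=s^0+v+w$ is a solution with $d(s)\le C\epsilon$. Its entries outside $\operatorname{supp}v\cup S$ reduce the surplus by at most $C\|w\|_1/\sigma\le C\epsilon^\eta m$. Therefore

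$$Y(s)\ge\frac m\ell\cdot\frac{H_1-2\eta}{q-1+\eta}. \tag{10}$$

Now use (9) with $\omega=\sigma$. The solutions with $\epsilon^{1-\gamma}\le d\le\lambda_0$, and those with $d\ge\lambda_0$, satisfy respectively

$$Y\le\frac m\ell\cdot\frac{H_1+2\eta}{q-1+\gamma}\qquad\text{and}\qquad Y\le\frac m\ell\cdot\frac{H_0+3\eta}q .$$

For small $\eta$, the first bound is below (10), uniformly in $q\in[1,p]$. So a maximizer over the compact set of solutions with $d\le\lambda_0$ has $d<\epsilon^{1-\gamma}<\lambda_0$. This proves part 3. If $p<1/(1-\theta)$, then $H_1q>H_0(q-1)$ on $[1,p]$. The second bound is then below (10) too, which proves part 1.

For part 2, apply Lemma 1 to $y=x$ with $\xi=\sigma^{1+\eta}$. The solution $v+w$ has

$$Y\ge\frac{m(H_0-\eta)}{(1+\eta)L}-C\sigma^\eta m\ge\frac mL(H_0-2\eta). \tag{11}$$

Use (9) with $\omega=\sigma$, first for $\lambda=\epsilon$ and then for $\lambda=\lambda_0$. The solutions with $d\le\lambda_0$, and those with $\lambda_0\le d\le R+1$, satisfy respectively

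$$Y\le\frac mL\cdot\frac{H_1+2\eta}{1-1/p}\qquad\text{and}\qquad Y\le\frac mL(H_0-c_R+2\eta).$$

Since $H_1<(1-1/p)H_0$, both bounds are below (11) for small $\eta$. Every solution with $\mathcal E\le R$ lies in one of these two classes. ∎

**Remark 1.** Every solution has $\mathcal E\ge\|\nu\|/(\|A\|\sqrt n)\ge c\epsilon$ w.h.p. The exponent in part 1 is therefore exact.

**Remark 2.** The gradual decrease of $\sigma$ in SL0 is meant to avoid local maxima. For $\sigma=\epsilon^p$ above the threshold, parts 2 and 3 show that this aim is harmful: an accurate local maximizer survives, while every global maximizer is far from the source.

### B. Worst-case noise

Now $\nu$ is any vector with $\|\nu\|\le\epsilon\sqrt n$, and it may depend on $A$ and $s^0$. The adversary must create a false sparse solution without also creating an accurate one. The next lemma shows that a small random perturbation achieves this.

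**Lemma 4.** *Fix $\omega,\chi>0$. W.h.p. the following holds for all disjoint index sets $I',J$ with $\chi m\le j=|J|\le n-|I'|$, and all $b\in\mathbb R^n$. If $g$ is standard Gaussian in $\mathbb R^J$, then*

$$\mathbb P_g\big\{\operatorname{dist}(b+A_Jg,\ \operatorname{span}A_{I'})\le\omega\sqrt n\big\}\le(3\omega n/j)^j .$$

*Proof.* Project $A_J$ onto a $j$-dimensional subspace of $(\operatorname{span}A_{I'})^\perp$ determined by $A_{I'}$. This gives a $j\times j$ matrix $G$ with independent $\mathcal N(0,1/n)$ entries. Put $t=\omega\sqrt{n/j}$ and $\Phi=\ln\det(\mathrm{Id}+GG^T/t^2)$.

The determinant of $nGG^T$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_j$. Hence

$$\mathbb E\Phi\ge j\ln\frac{j}{ent^2}-O(\ln m).$$

The function $\Phi$ is $(\sqrt j/t)$-Lipschitz in $G$. By (F3), w.h.p. it is within $m^{3/4}$ of its mean for all of the at most $4^m$ pairs $(I',J)$. For any $b'$, we then have

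$$\mathbb P_g\{\|Gg+b'\|\le t\sqrt j\}\le e^{j/2}\,\mathbb E_ge^{-\|Gg+b'\|^2/2t^2}\le e^{(j-\Phi)/2}\le e^{o(m)}(e\omega n/j)^j .$$

Since $j\ge\chi m$, the claim follows. ∎

**Theorem 2.** *Assume the model of Section II-A, with arbitrary noise satisfying $\|\nu\|\le\epsilon\sqrt n$. Given $p\ge1$, $\gamma>0$ and $R\ge1$, there is $\epsilon_0>0$ such that, for all fixed $0<\epsilon<\epsilon_0$ and $\sigma>0$, the following hold w.h.p.*

1. *Let $p<1+\theta$ and $\sigma=\epsilon^p$. For every admissible $\nu$, all global maximizers have $\mathcal E\le\epsilon^{2-p-\gamma}$. For some admissible $\nu$, all of them have $\mathcal E\ge\epsilon^{2-p+\gamma}$.*
2. *Let $p>1+\theta$ and $\sigma\le\epsilon^p$. For some admissible $\nu$, all global maximizers have $\mathcal E>R$.*

*Proof.* Every solution satisfies $\|As-As^0\|\le\epsilon\sqrt n$. So Corollary 2, applied to the noiseless data $As^0$ with $\omega=\epsilon$, covers all admissible $\nu$ at once. It gives

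$$\frac\ell m\,Y(s)\le\begin{cases}(H_1+2\eta)/(p-1+\gamma)&\text{if }\epsilon^{2-p-\gamma}\le\mathcal E(s)\le\lambda_0,\\ H_0+3\eta&\text{if }\mathcal E(s)\ge\lambda_0,\\ H_0-c_R+2\eta&\text{if }\lambda_0\le\mathcal E(s)\le R.\end{cases} \tag{12}$$

Corollary 1 is uniform in $y$, so for $\sigma=\epsilon^p$ inequality (10) holds for all admissible $\nu$, with $q=p$. If $p<1+\theta$, it exceeds the first two bounds in (12). This proves the upper bound in part 1.

For $p=1$, the lower bound follows from $\mathcal E\ge\|\nu\|/(\|A\|\sqrt n)$. For $p>1$ we prove both lower bounds together. Put

$$(u,H)=(2-p+\gamma/2,\ H_1)\ \text{ in part 1},\qquad(u,H)=(0,\ H_0)\ \text{ in part 2}.$$

Let $\lambda=\epsilon^u$ and $Q=H/(1-u)$. In both parts,

$$0\le u<1,\qquad(p-1)Q>H_1. \tag{13}$$

*Step 1: a false solution.* Fix $i\notin S$. Let $a_i$ be the corresponding column and $e_i$ the coordinate vector. Take $\xi=c\epsilon/\lambda$, and require $v_i=0$.

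In part 1, apply Corollary 1 to $y=-\lambda\sqrt n\,a_i$ and set $s^*=s^0+v+\lambda\sqrt n\,e_i$. In part 2, apply Lemma 1 to $y=As^0-\sqrt n\,a_i$ and set $s^*=v+\sqrt n\,e_i$. In both cases

$$\mathcal E(s^*)\ge\lambda,\qquad\|A(s^*-s^0)\|\le\epsilon\sqrt n/2 .$$

Moreover, $s^*$ is supported in a set $I$ of size $n-\lceil(Q-\eta)m/\ell\rceil$, which contains $S$ in part 1.

Let $g$ be standard Gaussian on $I$, and put $s^g=s^*+c\epsilon g$ and $x=As^g$. For small $c$, with probability $1-o(1)$ over $g$, the noise $x-As^0$ is admissible and $\mathcal E(s^g)\ge\lambda-\epsilon$. Every maximizer has

$$Y\ge Y(s^g)\ge(Q-\eta)m/\ell. \tag{14}$$

*Step 2: the support of an accurate competitor.* Suppose that a solution $\hat s$ has $Y(\hat s)\ge(Q-\eta)m/\ell$ and $\mathcal E(\hat s)\le\min(\lambda_0,\lambda/4)$. Put $\tau=\epsilon^{p-\eta}$ and $r=\lceil(Q-2\eta)m/\ell\rceil$.

By (3), $f(\tau/\sigma)=o(1/\ell)$. Hence $|\hat s_j|\le\tau$ outside some set $I'$ of size $n-r$, and

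$$\operatorname{dist}(x,\operatorname{span}A_{I'})\le C\tau\sqrt n. \tag{15}$$

Also $\|s^0_{I'^c}\|\le2\lambda_0\sqrt n$. By (S1), and since $\binom nr=e^{O(m\ln\ell/\ell)}$, there are at most $e^{m(H_1+\eta)}$ possible sets $I'$.

The null vector $\hat s-s^g$ has norm at least $\lambda\sqrt n/2$, and its entries outside $U=I\cup I'$ are at most $\tau$ in magnitude. Thus $\sigma_{\min}(A_U)\le C\epsilon^{p-\eta-u}$. Put

$$r'=\Big\lceil\frac{m(H+2\eta)}{(p-\eta-u)\ell}\Big\rceil .$$

There are at most $e^{m(H+\eta)}$ sets of size $n-r'$, counting only those containing $S$ in part 1. By (F2) and a union bound, w.h.p. none of them has so small a singular value. Consequently $|U|>n-r'$, and

$$|I\setminus I'|\ge r-r'\ge\frac{c_1m}\ell,\qquad c_1=\frac12\Big(\frac H{1-u}-\frac H{p-u}\Big)>0. \tag{16}$$

*Step 3: excluding the competitor.* Fix a set $I'$ satisfying (16). Apply Lemma 4 to $j=\min(r,|I\setminus I'|)$ indices of $I\setminus I'$, conditioning on the other coordinates of $g$. The probability of (15) is at most

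$$\Big(\frac{C\tau n}{\epsilon j}\Big)^j\le\epsilon^{(p-1-2\eta)j}.$$

The sets with $j=r$ contribute in total at most

$$\exp\big(m[H_1+\eta-(p-1-2\eta)(Q-2\eta)]\big),$$

which tends to zero by (13). The sets with $j<r$ differ from $I$ in $O(m/\ell)$ places, so there are only $e^{O(m\ln\ell/\ell)}$ of them. By (16), each contributes at most $e^{-(p-1-2\eta)c_1m}$. For small $\epsilon$, their total also tends to zero.

Hence, for some $g$, every maximizer has $\mathcal E>\min(\lambda_0,\lambda/4)$. In part 1, this exceeds $\epsilon^{2-p+\gamma}$. In part 2, take $\lambda_0\le1/4$. Then (14) and the third bound in (12) force $\mathcal E>R$. ∎

Theorem 3 of [1] is uniform over the source as well as the noise. For a guarantee of that kind, the order $\sigma\propto\epsilon$ cannot be lowered at all.

**Theorem 3.** *Let $A$ be any $n\times m$ matrix with the URP and $m>n$. Let $2\le k\le n/2$, and let $f$ be as in Section II-A. There are a $k$-sparse $s^0$, a unit vector $y$ and constants $a,a'>0$, depending on $A$, $k$ and $f$, with the following property. If $x=As^0+\epsilon y$, $0<\epsilon\le1$ and $\sigma\le a'\epsilon$, then every global maximizer satisfies $\|s-s^0\|>a$.*

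*Proof.* Take a null vector with support $S\cup T$, where $|S|=k$ and $|T|=n+1-k$. Let $s^0$ be its restriction to $S$. No hyperplane spanned by $n-1$ columns including $A_S$ contains $\operatorname{span}A_T$. So we can choose a unit $y\in\operatorname{span}A_T$ outside all these hyperplanes. Then $x\in\operatorname{span}A_T$, and some solution has $Y\ge n-|T|\ge1$.

Let $a=\frac12\min_S|s^0_i|$, and let $s$ be a solution with $\|s-s^0\|\le a$. Its entries on $S$ have magnitude at least $a$. Since $A(s-s^0)=\epsilon y$, and $y$ is at positive distance from those hyperplanes, at least $n-k$ further entries have magnitude at least $a''\epsilon$, for a constant $a''>0$. Thus $Y(s)\le nf(\min(a,a''\epsilon)/\sigma)<1$ when $a'$ is small. ∎

### C. Other families of functions

We now return to Gaussian noise and ask whether another function could tolerate every small $\sigma$. A *penalty* is a continuous nondecreasing function $\rho:[0,\infty)\to[0,\infty)$, not identically zero, with $\rho(t)\le C_\rho t$. We minimize the cost

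$$P_\sigma(s)=\sum_i\rho(|s_i|/\sigma)\quad\text{subject to}\quad As=x .$$

Minimizers exist by the argument of Section II-A, and (1) is the case $\rho=1-f$. Define

$$\beta(\rho)=\liminf_{t\to\infty}\frac{\ln\rho(t)}{\ln\ln t},\qquad b^*=\frac{H_0-H_1}{\delta-\kappa}.$$

**Theorem 4.** *Assume the model of Section II-A with Gaussian noise.*

1. *Given $0<b<b^*$ and $R\ge1$, there is $\beta_0>0$ with the following property. Let $0<\epsilon\le1$, and let $\rho$ be a penalty with $\beta(\rho)\le\beta_0$ and $\beta(\rho)\ln(1/\epsilon)\le b$. Then there are arbitrarily small $\sigma$ for which w.h.p. every minimizer has $\mathcal E>R$.*
2. *Given $b>b^*$ and $\gamma>0$, there is $\epsilon_0>0$ with the following property. Let $0<\epsilon<\epsilon_0$, $\ b/\ln(1/\epsilon)\le\beta\le1$, and $\rho(t)=\min(t,1)\max(1,\ln t)^\beta$. Then for each fixed $\sigma\in(0,\epsilon]$, w.h.p. every minimizer has $\mathcal E\le\epsilon^{1-\gamma}$.*

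*Proof.* Choose $\eta$ small, and take $\lambda_0$ small enough for (S2). The constants $C$ may depend on $\eta$ and $R$, but not on $\beta$ or $\rho$. We omit terms that vanish as $m\to\infty$, and always use Lemma 3 with $\omega=\sigma$.

*Part 1.* Fix $b'\in(b,b^*)$ and $\vartheta\in(b/b',1)$. Choose $\beta>0$ with $\beta(\rho)<\vartheta\beta$ and $\beta\ell\le b'$. We can take $\beta=\beta(\rho)b'/b$, or any small $\beta$ if $\beta(\rho)=0$. Thus $\beta$ is as small as we wish when $\beta_0$ is small.

We first select $\sigma$. The function $g(\tau)=\ln\rho(e^{e^\tau})$ is continuous and nondecreasing for $\tau\ge\tau_0$. There are arbitrarily large $T$ with $g(T)-g(\tau_0)\le\vartheta\beta T$. By Riesz's rising sun lemma, the points of $[\tau_0,T]$ from which some chord to the left has slope above $\beta$ have measure at most $(g(T)-g(\tau_0))/\beta\le\vartheta T$. Likewise, those from which some chord to the right has slope above $\sqrt\beta$ have measure at most $\sqrt\beta\,T$.

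If $\sqrt\beta<(1-\vartheta)/2$, some $\tau\in[(1-\vartheta)T/4,\,T-2]$ lies in neither set. Put $L=e^\tau$, $\sigma=e^{-L}$, $M=\rho(e^L)$ and $u_0=e^{\tau_0}$. Then $L$ is arbitrarily large, $M\ge\rho(e^{u_0})>0$, and

$$\rho(e^u)\ge M(u/L)^\beta\ \ (u_0\le u\le L),\qquad\rho(e^u)\le M(u/L)^{\sqrt\beta}\ \ (L\le u\le3L). \tag{17}$$

Consider the solution $s=v+w$ used in (11), which has $\|s\|\le C\sqrt m$. An entry with $|s_i|\le\sigma^{-2}$ costs at most $M(1+\sqrt\beta\,|s_i|/L)$. A larger entry costs at most $C_\rho\sigma s_i^2$. The entries outside $\operatorname{supp}v$ cost at most $CC_\rho\sigma^\eta m$ in total. For small $\beta$ and large $L$, therefore,

$$\frac{P_\sigma(s)}{mM}\le\delta-\frac{H_0-3\eta}L. \tag{18}$$

For the lower bounds, fix $t\le1$ and put $U=L+\ln t$. For every $z\ge0$,

$$\frac{\rho(z/\sigma)}M\ge\Big(\frac UL\Big)^\beta-\frac1{U-u_0}\ln_+\frac t{\max(z,\sigma)}. \tag{19}$$

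For $z\ge\sigma e^{u_0}$, this follows from (17), monotonicity and the concavity of $u^\beta$. For smaller $z$, the right side is nonpositive. As $L\to\infty$, we have $(U/L)^\beta=1-(\beta\ln(1/t)+o(1))/L$.

If $\lambda_0\le d(s)\le R+1$, sum (19) over the $n$ largest entries with $t=\lambda_0/K$. By (7),

$$\frac{P_\sigma(s)}{mM}\ge\delta-\frac{H_0-c_R+C\beta+o(1)}L .$$

If $d(s)\le\lambda_0$, use (19) with $t=a$ for the $k-\eta m$ largest entries, which are at least $a$ by (S2). Use $t=\epsilon/K$ for the rest of the $n$ largest. By (7),

$$\frac{P_\sigma(s)}{mM}\ge\delta-\frac{H_1+\eta+(\delta-\kappa+\eta)b'+C\beta+o(1)}L .$$

Since $H_1+(\delta-\kappa)b'<H_0$, both bounds exceed (18) when $\eta$, $\beta_0$ and $1/L$ are chosen small in this order.

*Part 2.* Assume $\eta<\gamma<1$, and put $V=L-(1-\eta)\ell\ge\eta\ell$. Apply Corollary 1 to $y=\nu$ with $\xi=e^{-(1+\eta)V}$, and let $s=s^0+v+w$. Its cost has three parts.

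- Each entry in $S$ costs at most $L^\beta+\beta L^{\beta-1}|s_i|$.
- At most $n-k-m(H_1-2\eta)/V$ other entries lie in $\operatorname{supp}v$. Each costs at most $V^\beta+V^{\beta-1}\epsilon^{\eta-1}|s_i|$, and their magnitudes sum to at most $C\epsilon m$.
- The remaining entries cost at most $\|w\|_1/\sigma\le2me^{-\eta V}\le\eta mV^{\beta-1}$.

Hence, for small $\epsilon$,

$$\frac{P_\sigma(s)}m\le\kappa L^\beta+(\delta-\kappa)V^\beta-(H_1-4\eta)V^{\beta-1}+C\beta L^{\beta-1}.$$

For $U\in[V,L]$, write $N(U)=\kappa L^\beta+(\delta-\kappa)U^\beta$. Concavity of $u^\beta$ gives

$$\frac{P_\sigma(s)}m\le N(U)-U^{\beta-1}\big[H_1+(\delta-\kappa)\beta(U-V)-4\eta-C\beta\big]. \tag{20}$$

In the other direction, for $U=\ln(t/\sigma)>0$ and every $z\ge0$,

$$\rho(z/\sigma)\ge U^\beta-U^{\beta-1}\ln_+\frac t{\max(z,\sigma)}.$$

For a solution with $d\ge\lambda_0$, take $t=\lambda_0/K$. Then $U-V\ge(1-\eta)\ell-C$, and (7) gives

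$$P_\sigma/m\ge N(U)-U^{\beta-1}[H_0+\eta+C\beta].$$

For a solution with $\epsilon^{1-\gamma}\le d\le\lambda_0$, take $t=\epsilon^{1-\gamma}/K$. Then $U-V\ge(\gamma-\eta)\ell-C$ and $L-U\le\ell$. By (S2), the $k-\eta m$ largest entries cost at least $(L-\ln(1/a))^\beta$ each. Together with (7), this gives

$$P_\sigma/m\ge N(U)-U^{\beta-1}[H_1+\eta+\eta\beta\ell+C\beta].$$

For small $\epsilon$ we have $C\beta\le\eta\beta\ell$. Since $\beta\ell\ge b$ and $(\delta-\kappa)b>H_0-H_1$, each of these two bounds exceeds (20) at the corresponding $U$, provided $\eta$ is small in terms of $b$ and $\gamma$. ∎

**Remark 1.** A bounded penalty has $\beta(\rho)=0$. Part 1 therefore applies to it at every noise level $\epsilon\in(0,1]$, however slowly it saturates. The same is true of a penalty growing like $\ln\ln t$.

**Remark 2.** For any fixed $\beta\in(0,1]$, the penalty in part 2 works for all sufficiently small $\epsilon$ and every $\sigma\le\epsilon$. Yet $\rho(|s|/\sigma)/\rho(1/\sigma)\to\mathbf 1_{s\ne0}$ as $\sigma\to0$, so after normalization it still approximates the $\ell^0$ norm.

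## V. Numerical Values

The table evaluates the thresholds for $\delta=0.4$, the aspect ratio of most experiments in [1]. The entries come from the formulas above, and no simulation is involved.

| $\kappa$ | $k/n$ | $1+\theta$ | $1/(1-\theta)$ | $b^*$ |
|---|---|---|---|---|
| 0.1 | 1/4 | 1.85 | 6.72 | 0.33 |
| 0.2 | 1/2 | 1.67 | 3.02 | 1.12 |
| 0.3 | 3/4 | 1.43 | 1.74 | 3.86 |

The first row has the proportions of the main experiment of [1]. There, in the low-noise limit, Gaussian noise allows $\sigma$ to fall to about $\epsilon^{6.7}$ with no loss in the error exponent. Worst-case noise worsens the exponent for every $p>1$, and causes a breakdown at about $\epsilon^{1.85}$. The last row lies beyond the uniqueness limit $k=n/2$, which is possible because the source is independent of the dictionary.

## VI. Conclusions

We determined how far the smoothing parameter in the noise guarantee of [1] can be lowered. For a guarantee over all sparse sources, it must stay of the order of the noise. For large Gaussian dictionaries, Bernoulli–Gaussian sources and low noise, the limit is $\epsilon^{1+\theta}$ under worst-case noise and $\epsilon^{1/(1-\theta)}$ under Gaussian noise. In that model no bounded penalty of the class in Section IV-C tolerates all small $\sigma$, while a small power of the logarithm does when the noise is low.

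These results describe exact maximizers, as do the theorems of [1]. They do not describe the output of finitely many SL0 iterations, and so they do not contradict the simulations reported there. We have not treated the critical exponents themselves, or values of $\sigma$ that decrease with the dimension. It also remains open whether the same thresholds hold for structured dictionaries.
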